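# Optimal Rates for Distribution Generation through Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a ReLU network of given size can turn one-dimensional uniform noise into a distribution on $[0,1]^d$. For every $\beta$-Hölder density, not necessarily bounded away from zero, a network of width $N$, depth $L$, and weights in $[-1,1]$ attains $q$-Wasserstein error $O((N^2L^2\log N)^{-(1+\beta/q)/d})$. The bound with $\beta=0$ holds for all distributions on the cube. The best earlier rate we know for these classes is $(N^2L)^{-1/d}$. We prove matching lower bounds, and we also find the optimal rates in terms of connectivity and number of neurons when the weights are unrestricted. For Lipschitz densities on the square, the error $O(M^{-1/2})$ at connectivity $M$ obtained by Perekrestenko, Müller, and Bölcskei improves to the optimal order $M^{-2}$.

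## 1. Introduction

A generative network produces samples of a complicated distribution by applying a learned map to simple noise, often of much lower dimension than the data. A basic question about such models is how large the network must be to reach a given accuracy.

Bailey and Telgarsky (2018) used sawtooth functions to raise the dimension of uniform noise. Perekrestenko, Müller, and Bölcskei (2020, Theorem 2.2) extended this idea to Lipschitz densities on $[0,1]^2$. They pass through a histogram and obtain Wasserstein error $O(M^{-1/2})$ with $M$ nonzero weights. Perekrestenko et al. (2021) treated all distributions on $[0,1]^d$, Mukherjee et al. (2021) reduced the number of neurons, and Riegler et al. (2024) considered rectifiable measures. The strongest general bound we know is that of Yang, Li, and Wang (2022), who obtain error $O((N^2L)^{-1/d})$ at width $N$ and depth $L$. Huang et al. (2026) showed that one layer of fixed width, applied $L$ times, attains $O(L^{-1/d})$, and that this is optimal for such recurrences. None of these rates improves with the smoothness of the target.

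Smoothness can be exploited by approximating a regular transport map, as in Chen et al. (2020). The optimal rates for approximating functions are now known (Yarotsky, 2018; Shen et al., 2022; Nagler, 2026). However, the regularity theorems behind this approach assume a density bounded away from zero. A smooth density with disconnected support is not the image of uniform noise under any continuous map.

In this paper we find the optimal rates without such an assumption, for every dimension, every smoothness, and every finite Wasserstein order. In the setting of Perekrestenko et al. (2020), the errors compare as follows.

| Budget | Earlier bound | Optimal order |
|---|---|---|
| connectivity $M$ | $M^{-1/2}$ | $M^{-2}$ |
| connectivity $M$, large constant depth | $M^{-1/2}$ | $(M\log M)^{-1}$ |
| width $N$, depth $L$ | $(N^2L)^{-1/2}$ | $(N^2L^2\log N)^{-1}$, for weights in $[-1,1]$ |
| $V$ hidden neurons | $V^{-1}$ | $V^{-3}$ |

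The construction has two steps. Let $n^d\asymp N^2L^2\log N$. We first generate an arbitrary distribution with error $O(1/n)$, by storing a compressed description of it and decoding only the block that the noise selects. For a $\beta$-Hölder density, we then generate all but $O(n^{-\beta})$ of the mass almost exactly, by a bounded number of rounds of rejection sampling. The leftover mass has no useful regularity, but the first step needs none. The two errors multiply, and this produces the exponent $1+\beta/q$.

The results concern expressivity. We do not study training, and we do not track how the constants depend on the dimension.

### 1.1. Notation and Definitions

We write $[[i,j]]$ for the integers from $i$ to $j$, $U$ for the uniform distribution on $[0,1]$, and $f\#\mu$ for a pushforward. Logarithms are to base 2. The *cell* of resolution $n$ with index $z\in[[0,n-1]]^d$ is $n^{-1}(z+[0,1)^d)$, where the upper faces of the unit cube are added to the adjacent cells.

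**Definition 1.1.** A ReLU network of depth $L$ is a composition of $L$ affine maps $x\mapsto A_\ell x+\mathbf b_\ell$, with $\rho(x)=\max\{x,0\}$ applied coordinatewise between consecutive maps. Its *weights* are the entries of the $A_\ell$ and $\mathbf b_\ell$. Its *connectivity* is the number of nonzero weights, and its *width* is the largest layer dimension. Its *hidden neurons* are the coordinates to which $\rho$ is applied.

For $B\ge1$, the substitution
$$(A_\ell,\mathbf b_\ell)\to(B^{-1}A_\ell,\,B^{-\ell}\mathbf b_\ell)\tag{1}$$
turns a network $\Phi$ of depth $L$ into $B^{-L}\Phi$.

**Definition 1.2.** For $q\in[1,\infty)$, the Wasserstein distance $W_q(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^q)^{1/q}$ over all couplings $X\sim\mu$, $Y\sim\nu$.

Common mass can be left in place. Thus, if $\sigma\ge 0$ has mass $1-\delta$ and $\mu,\nu$ are distributions, then
$$W_q^q(\sigma+\delta\mu,\ \sigma+\delta\nu)\le\delta\,W_q^q(\mu,\nu).\tag{2}$$
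In particular, $W_q^q\le d^{q/2}\,TV$ on $[0,1]^d$, where $TV$ is the total variation distance.

**Definition 1.3.** Let $\beta\ge0$, $\Lambda>0$, and $r=\lceil\beta\rceil$. For $\beta>0$, the class $\mathcal P^\beta_\Lambda$ consists of the probability densities on $[0,1]^d$ whose partial derivatives of order $r-1$ are Hölder continuous with exponent $\beta-r+1$ and constant $\Lambda$. The class $\mathcal P^0_\Lambda$ consists of all Borel probability measures on $[0,1]^d$.

Thus $\mathcal P^1_\Lambda$ is the class of $\Lambda$-Lipschitz densities. Throughout, we put
$$\gamma=1+\beta/q.$$
Constants may depend on $d,\beta,q,\Lambda$ and on the constants in the hypotheses of a statement. They never depend on the target or on the network size.

For $\beta>0$, a density in $\mathcal P^\beta_\Lambda$ is within $O(1)$ of its Taylor polynomial of degree $r-1$ at the origin. That polynomial therefore has bounded $L_1$ norm and bounded coefficients. It follows that all derivatives of the density of order at most $r-1$ are $O(1)$.

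## 2. Optimal approximation

We begin with a packing bound that identifies the right exponent. The construction is standard, and the same exponent occurs in the estimation rates of Niles-Weed and Berthet (2022).

**Lemma 2.1.** *There is a $\Lambda_0=\Lambda_0(d,\beta)$ with the following property. Assume that*
$$q=1,\quad\text{or}\quad\beta=0,\quad\text{or}\quad\Lambda\ge\Lambda_0.\tag{3}$$
*Then, for some $c>0$ and all large $n$, the class $\mathcal P^\beta_\Lambda$ contains at least $2^{cn^d}$ distributions with pairwise $W_q$ distance at least $cn^{-\gamma}$.*

*Proof.* Fix a smooth $\phi\ge0$ with integral 1 and support in $[1/4,3/4]^d$. For a cell $Q$ of resolution $n$ and index $z$, let $\phi_Q(x)=c_1n^{-\beta}\phi(nx-z)$. This bump has mass $w=c_1n^{-\beta-d}$.

Choose $k\asymp n^d$ disjoint pairs of cells in $[0,1/2]^d$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k/8}$ selections $\omega$ of one cell per pair such that any two differ in at least $k/8$ pairs. Put
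$$p_\omega=(1-kw)\,p_0+\sum_{Q\in\omega}\phi_Q.$$
Here $p_0=1$ if $q=1$. If $q>1$, then $p_0$ is a fixed smooth density vanishing on $[0,1/2]^d$, and $\Lambda_0$ exceeds its Hölder constant by 1. The derivatives of order $j\le r$ of the sum are $O(c_1n^{j-\beta})$, so its Hölder constant is $O(c_1)$. Hence $p_\omega\in\mathcal P^\beta_\Lambda$ for small $c_1$.

The bumps in $\omega\setminus\omega'$ have total mass at least $kw/8\asymp n^{-\beta}$. For $q>1$, they lie at distance at least $1/(4n)$ from the support of $p_{\omega'}$, so $W_q^q\ge (kw/8)(4n)^{-q}$. For $q=1$, the same bound follows by integrating $p_\omega-p_{\omega'}$ against the 1-Lipschitz function that measures the distance to the bumps of $\omega'$. ∎

Our main result follows. Its proof rests on Theorem 4.4 below.

**Theorem 2.2.** *Let $d\ge1$, $\beta\ge0$, $\Lambda>0$, and $q\in[1,\infty)$. There is a constant $C$ such that, for all $N,L\ge C$ and every $\mu\in\mathcal P^\beta_\Lambda$, some network $\Phi:\mathbb R\to\mathbb R^d$ of width at most $N$, depth at most $L$, and with weights in $[-1,1]$ satisfies*
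$$W_q(\Phi\#U,\mu)\le C\,(N^2L^2\log N)^{-\gamma/d}.$$

*Proof.* For $N,L\ge2$, Theorem 4.4 gives a network $\Phi$ with error of this order and with values in $[0,1]^d$. It has width $O(N)$, depth $L'=O(L)$, and weights bounded by $N^c$ for an integer constant $c$. By (1), the map $N^{-cL'}\Phi$ is realized with weights in $[-1,1]$.

Replicate each of its nonnegative outputs $N$ times. A layer that replaces every copy by the sum of the $N$ copies multiplies the output by $N$, using only the weights 0 and 1. Appending $cL'$ such layers recovers $\Phi$, with width at most $C'N$ and depth at most $C'L$. Now apply this construction with $\lfloor N/C'\rfloor$ and $\lfloor L/C'\rfloor$ in place of $N$ and $L$. ∎

The next theorem shows that this rate is optimal, and it covers three other measures of size. For a set $\mathcal N$ of networks, let
$$E(\mathcal N)=\sup_{\mu\in\mathcal P^\beta_\Lambda}\ \inf_{\Phi\in\mathcal N}W_q(\Phi\#U,\mu).$$

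**Theorem 2.3.** *Assume (3), fix $\kappa\in(0,1)$, and let $N,L,M,V$ exceed a suitable constant. Then $E(\mathcal N)\asymp S^{-\gamma/d}$ in each of the following cases.*

| | Networks in $\mathcal N$ | $S$ |
|---|---|---|
| (a) | width $\le N$, depth $\le L$, weights in $[-1,1]$ | $N^2L^2\log N$ |
| (b) | connectivity $\le M$ | $M^2$ |
| (c) | connectivity $\le M$, depth $\le L$, where $L\le M^{\kappa}$ | $ML\log M$ |
| (d) | at most $V$ hidden neurons | $V^3$ |

*The upper bounds do not require (3). In (b)–(d) the weights are unrestricted, and the lower bounds remain true when $U$ is replaced by any distribution on $\mathbb R^k$, with constants depending on $k$.*

Some condition like (3) is needed. For small $\Lambda$ the class may contain only densities bounded away from zero, and these admit a faster rate when $q>1$ (Theorem 5.1).

Perekrestenko et al. (2020) observed that their construction loses nothing by using scalar noise. Theorem 2.3 strengthens this observation: at a given connectivity, no network driven by noise of any fixed dimension has a better worst-case order.

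The gain from depth uses weights of growing precision, but no bits are wasted. By (7) below, the weights in Theorem 2.2 can be rounded to $O(L\log N)$ bits each without changing the order of the error. A generator with error $\varepsilon$ is then described by $O(\varepsilon^{-d/\gamma})$ bits. Under (3), Lemma 2.1 shows that no encoding does better by more than a constant factor.

## 3. ReLU networks and lookup tables

This section shows that a network can retrieve one of $P$ stored words of length $b$ and process it letter by letter. Fix integers $N,L\ge2$ and put $P=N^2L$ and $b=\lceil L\log N\rceil$. Then
$$2\le b\le P,\qquad \log P=O(b).\tag{4}$$

**Definition 3.1.** A map with $O(1)$ real inputs and outputs is *affordable* if, on its domain, it agrees with a network of width $O(N)$, depth $O(L)$, and weights of magnitude $N^{O(1)}$.

**Lemma 3.2.** *Fixed networks are affordable, and so are affine maps with coefficients of magnitude $2^{O(b)}$. Compositions and parallel combinations of $O(1)$ affordable maps are affordable.*

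*Proof.* For an affine map, divide the coefficients by a power $N^{O(L)}$, and then multiply the output by $N$ in each of $O(L)$ layers. The identity $x=\rho(x)-\rho(-x)$ carries a value through a layer and equalizes depths. ∎

Comparisons are made with $\chi(x)=\rho(x+1)-\rho(x)$, which equals $\mathbb 1[x\ge0]$ outside $(-1,0)$. The next lemma is a version of the two-level constructions of Shen et al. (2022) and Daubechies et al. (2022).

**Lemma 3.3.** *Let $k=O(P)$. Let $t_1\le\dots\le t_k$ be integers and $a_0,\dots,a_k$ be reals, all of magnitude $2^{O(b)}$. Then the step function $a_0+\sum_{i\ge1}a_i\mathbb 1[x\ge t_i]$ is affordable on $\mathbb R\setminus\bigcup_i(t_i-1,t_i)$, and in particular on $\mathbb Z$.*

*Proof.* By separating signs and rescaling, we may assume $a_0=0$ and $a_i\in[0,1]$. Split the sum into $O(L)$ groups of $N^2$ terms, padding with zero terms. Within a group, index the terms by $(i,j)\in[[1,N]]^2$ so that the $t_{ij}$ are lexicographically nondecreasing.

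Let $i=i(x)$ be the last row with $t_{i1}\le x$, or $i=1$ if there is none. The group sum equals
$$\sum_{i'<i}\sum_j a_{i'j}+\sum_j\rho\big(a_{ij}+\chi(x-t_{ij})-1\big).$$
Every function of $i(x)$ is an affine function of the values $\chi(x-t_{i'1})$, $2\le i'\le N$. So one hidden layer provides the double sum and all $t_{ij}$ and $a_{ij}$ of row $i$. Two more hidden layers evaluate the formula.

This network has depth 4, width $O(N)$, and weights bounded by some $B=2^{O(b)}$. By (1), $B^{-4}$ times the group sum is realized with weights at most 1. Evaluate the groups one after another, carrying $x$ and a running total, and finally multiply by $B^4$. ∎

The factor $\log N$ in our rates comes from the fact that $O(1)$ layers can execute about $\log N$ steps of any fixed piecewise linear iteration. The proof combines the description of networks by polytopes (Zhang et al., 2018; Hertrich et al., 2021) with an inclusion–exclusion identity of the kind used by Naiman and Wynn (1992).

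**Lemma 3.4.** *If $\psi:\mathbb R^k\to\mathbb R^k$ is a fixed network with rational weights, then its $b$-fold iterate $\psi^{\circ b}$ is affordable.*

*Proof.* By adding a coordinate that stays equal to 1, we may assume that $\psi$ has no biases. For a suitable positive integer $D$, the map $D\psi$ is then a network with integer weights, and $\psi^{\circ j}=D^{-j}(D\psi)^{\circ j}$.

For a polytope $A$, let $h_A(x)=\max_{v\in A}\langle v,x\rangle$. Let $\mathcal H_R$ be the set of differences $h_A-h_B$ in which $A,B\subset[-R,R]^k$ have integer vertices. We have
$$h_A+h_B=h_{A+B},\qquad \rho(h_A-h_B)=h_{\operatorname{conv}(A\cup B)}-h_B.$$
By induction, the coordinates of $(D\psi)^{\circ j}$ lie in $\mathcal H_R$ with $R=C^j$.

Triangulate such a polytope $A$ using only its vertices. Let $\mathcal T$ be the set of nonempty simplices of all dimensions in the triangulation. We claim that
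$$h_A(x)=\sum_{F\in\mathcal T}(-1)^{\dim F}\min_{v\in F}\langle v,x\rangle.\tag{5}$$
To see this, fix $x$ and $t$, and call a vertex $v$ high if $\langle v,x\rangle>t$. The convex set $\{y\in A:\langle y,x\rangle>t\}$ deformation retracts onto the subcomplex spanned by the high vertices: shrink the barycentric coordinates of the other vertices to zero and renormalize. This subcomplex therefore has Euler characteristic 1 whenever it is nonempty, that is,
$$\sum_{F\in\mathcal T}(-1)^{\dim F}\,\mathbb 1\Big[\min_{v\in F}\langle v,x\rangle>t\Big]=\mathbb 1[h_A(x)>t].$$
For $t_0<\min_{v\in A}\langle v,x\rangle$, this gives $\sum_F(-1)^{\dim F}=1$. Integration over $t\ge t_0$ then gives (5).

The sum (5) has at most $(2R+1)^{k(k+1)}$ terms. Each is a minimum of at most $k+1$ linear forms with coefficients bounded by $R$. So $\psi^{\circ j}$ is a network of depth $O(1)$ whose width and weights are at most $C_1^j$, for a constant $C_1\ge2$. Finally, $\psi^{\circ b}$ is a composition of $O(L)$ iterates of order at most $\max\{1,\lfloor\log N/\log C_1\rfloor\}$. ∎

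The rest of the construction uses only (4) and Lemmas 3.2–3.4. We first derive exact integer arithmetic.

**Lemma 3.5.**

*(i) For a positive integer $G\le P^{O(1)}$, the map $x\mapsto\lfloor x/G\rfloor$ is affordable on $[0,P^{O(1)}]\setminus\bigcup_{k\in\mathbb Z}(kG-1,kG)$.*

*(ii) A polynomial of degree $O(1)$ in $O(1)$ variables, with coefficients of magnitude $P^{O(1)}$, is affordable on the integer points of magnitude $P^{O(1)}$.*

*Proof.* (i) If $0\le x<GP^{j+1}$, then the digit $\lfloor x/(GP^j)\rfloor$ is a step function of $x$ with fewer than $P$ jumps, all at multiples of $G$. Subtract $GP^j$ times this digit and repeat, down to $j=0$. This takes $O(1)$ rounds.

(ii) It suffices to multiply two nonnegative integers. By (i), we can split them into $O(1)$ digits in base $P$. Digits are multiplied using $2xy=(x+y)^2-x^2-y^2$, where squaring on $[[0,2P]]$ is affordable by Lemma 3.3. ∎

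Words are stored in the Cantor-type encoding of Siegelmann and Sontag (1995). The *tape* of a word $w=w_1w_2\cdots$ over a fixed alphabet $[[0,A-1]]$ is the number
$$\tau(w)=\sum_i2w_i(2A)^{-i}\in[0,1].$$
We have $2A\,\tau(w)=2w_1+\tau(w_2w_3\cdots)$, and hence $\mathbb 1[w_1\ge a]=\chi(2A\,\tau(w)-2a)$. So a fixed rational network can *read* a tape, meaning that it outputs the indicators of the first letter and the tape of the remaining word.

## 4. Generating distributions with ReLU networks

A *seed* is a random variable that is uniform on $[[0,R-1]]$ for some integer $R\le P^{O(1)}$. Scalar noise can simulate any bounded number of seeds.

**Lemma 4.1.** *Let $\nu$ be the law of an affordable $[0,1]^d$-valued function of $O(1)$ independent seeds. For every constant $c>0$, there is an affordable $\Phi:\mathbb R\to[0,1]^d$ with $W_q(\Phi\#U,\nu)\le\sqrt d\,P^{-c}$.*

*Proof.* Let $R$ be the product of the seed ranges, and let $G=\lceil P^{cq}\rceil$. For $u\sim U$, the mixed-radix digits of $\lfloor Ru\rfloor$ have the joint law of the seeds. Applying Lemma 3.5(i) first to $RGu$ and then to integers, we compute these digits correctly outside an event of probability $1/G$. Apply the given function and clip each coordinate to $[0,1]$. The resulting law is within $1/G$ of $\nu$ in total variation, and (2) finishes the proof. ∎

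The next result samples from an arbitrary distribution along a lattice walk of length $O(Pb)$, with a displacement of $O(1)$ steps.

**Theorem 4.2.** *Let $x_0,\dots,x_{T-1}\in\mathbb Z^d$ satisfy $|x_{j+1}-x_j|=1$, $|x_0|\le P^{O(1)}$, and $T=O(Pb)$. For every distribution on $[[0,T-1]]$, there are random indices $J$ and $\tilde J$ such that $J$ has this distribution, $x_{\tilde J}$ is an affordable function of one seed, and*
$$\mathbb E|J-\tilde J|^q=O(1),\qquad \max_j\big|\mathbb P(J\le j)-\mathbb P(\tilde J\le j)\big|\le 1/T.\tag{6}$$

The proof compresses the quantile function to $O(T)$ letters, using the adaptive bisection of Birman and Solomjak (1967). The closest earlier decoder is that of Huang et al. (2026), which also follows a lattice walk from an instruction tape while comparing the noise with the accumulated mass. It reads the entire tape, at a depth proportional to $T$. Ours first locates the relevant block and reads only $b$ letters.

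From now on, put
$$n=\lceil(Pb)^{1/d}\rceil,\qquad m=\lceil P^{1/d}\rceil,\qquad K=mn^{r+1}.$$
By (4), we have $m\le n\le m^2$. For rejection sampling, we need to evaluate the density from below on the fine grid of resolution $K$. The following lemma is an integer-valued form of the approximation theorem of Nagler (2026), and its proof uses his idea of storing high-order differences.

**Lemma 4.3.** *Let $\beta>0$ and $p\in\mathcal P^\beta_\Lambda$. There are an integer $H$ with $n^\beta\le H\le P^{O(1)}$ and an affordable map $a:[[0,K-1]]^d\to\mathbb Z_{\ge0}$ such that*
$$0\le p(x)-a(z)/H\le Cn^{-\beta}$$
*whenever $x$ lies in the cell of resolution $K$ with index $z$.*

Together, these results give the generator.

**Theorem 4.4.** *For every $\mu\in\mathcal P^\beta_\Lambda$, there is an affordable $\Phi:\mathbb R\to[0,1]^d$ with*
$$W_q(\Phi\#U,\mu)=O\big((Pb)^{-\gamma/d}\big).$$

As in Perekrestenko et al. (2020), a histogram appears in the proof, but here it is only the proposal distribution. At resolution $m$, a proposal is rejected with probability $O(m^{-\min\{\beta,1\}})$, so a bounded number of trials suffices. When no trial is used, we sample the missing mass, as in the acceptance-complement method of Kronmal and Peterson (1981). This last step is carried out approximately, by Theorem 4.2.

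## 5. Positive densities and lower dimensions

For $q>1$, the exponent $1+\beta/q$ reflects the cost of moving mass across empty regions. If there are no such regions, the same sampler does better.

**Theorem 5.1.** *Let $\beta>0$ and $c_0\in(0,1)$. For the densities $p\in\mathcal P^\beta_\Lambda$ with $p\ge c_0$, Theorems 2.2 and 2.3 hold with $1+\beta$ in place of $\gamma$, for every $q\in[1,\infty)$ and without assumption (3).*

Theorem 4.2 also adapts to small supports. The following bound improves the corresponding rate $(N^2L)^{-1/s}$ of Yang et al. (2022).

**Theorem 5.2.** *Let $s>1$, and let $\mu$ be a distribution on $[0,1]^d$ whose support meets at most $A2^{js}$ cells of resolution $2^j$, for every $j\ge0$. Then the conclusion of Theorem 2.2 holds for $\mu$ with error $C(N^2L^2\log N)^{-1/s}$.*

*Proof.* Choose $k$ with $2^{ks}\asymp Pb$. The cells of resolutions $1,2,\dots,2^k$ that meet the support form a tree. Traverse it depth first, joining the lower corners of the cells by paths in the grid of mesh $2^{-k}$. An edge into level $j$ takes at most $d2^{k-j}$ steps. So the walk has length $O(\sum_{j\le k}2^{js+k-j})=O(2^{ks})$.

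Assign the mass of each cell of resolution $2^k$ to one visit of its corner. Theorem 4.2 and Lemma 4.1 give an affordable generator with error $O(2^{-k})$. Normalize its weights as in the proof of Theorem 2.2. ∎

## 6. Conclusion

For Hölder densities and for arbitrary distributions on the cube, ReLU generators driven by scalar noise attain the best rate that their description length permits. No regular transport map is needed.

One logarithmic gap remains. With unrestricted weights, connectivity $M$, and a depth $L=M^{1-o(1)}$ that is $o(M)$, our proofs give the upper bound with $S=ML\log(M/L)$ and the lower bound with $S=\min\{ML\log M,M^2\}$. The same gap separates the known bounds on the VC dimension of ReLU networks (Bartlett et al., 2019).

## 7. Omitted proofs

### 7.1. Proof of Theorem 4.2

*Compression.* Realize $J$ as a nondecreasing, right-continuous function of a uniform point of $[0,T)$. For an interval $I$, let $\operatorname{osc}(I)=\max_IJ-\min_IJ$. Start from the $T$ half-open unit intervals, and bisect an interval $I$ whenever $|I|\operatorname{osc}(I)^q>1$.

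The oscillations of disjoint intervals sum to less than $T$. Hence fewer than $T2^{-\ell/q}$ intervals of length $2^{-\ell}$ are bisected, and none is bisected for $\ell\ge\ell_*=\lceil q\log T\rceil$. Let $I_1,\dots,I_k$ be the final intervals from left to right, with $|I_i|=2^{-\ell_i}$. Then
$$\sum_{i=1}^k(1+\ell_i)\le T+2T\sum_{\ell\ge0}(\ell+2)2^{-\ell/q}=O(T).$$

On $I_i$, define $\tilde J=j_i:=\min_{I_i}J$. The stopping rule gives $\mathbb E|J-\tilde J|^q\le k/T=O(1)$. Moreover $\tilde J\le J$, and for each $j$ the set $\{\tilde J\le j<J\}$ is contained in a single $I_i$. This proves (6).

Put $\eta=2^{-\ell_*}$, so that $T/\eta\le P^{O(1)}$. Rounding the uniform point down to a multiple $u$ of $\eta$ does not change $\tilde J$, and $u/\eta$ is a seed. It remains to compute $x_{\tilde J(u)}$.

*Encoding.* The alphabet consists of the $2d$ unit moves, two letters $\mathsf H$ and $\mathsf E$, and a blank. Set $j_0=0$. For $i=1,\dots,k$, write the moves of the walk from index $j_{i-1}$ to index $j_i$, then $\ell_i$ copies of $\mathsf H$, then one $\mathsf E$. The resulting word has length $O(T)$.

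The word acts on a state consisting of a position, a clock, and a step size $s$, initially $(x_0,0,1)$:

- A move changes the position.
- The letter $\mathsf H$ halves $s$.
- The letter $\mathsf E$ adds $s$ to the clock and resets $s$ to 1.
- A blank does nothing.

The clock is nondecreasing and is always a multiple of $\eta$. The moves of the $i$-th group are read when the clock equals the left endpoint of $I_i$. Therefore $x_{\tilde J(u)}$ is $x_0$ plus the sum of the moves read at clock values at most $u$.

*Decoding.* Cut the word into $O(P)$ blocks of length $b$, padding with blanks. Select the last block whose initial clock is at most $u$. All moves in earlier blocks count, and no move in a later block does. The initial state and the tape of the selected block are step functions of the integer $u/\eta$ with $O(P)$ jumps. They are affordable by Lemma 3.3.

Keep the tape, $s$, and $\eta$ in registers. Initialize two more registers by $c=u-\text{clock}+\eta$ and $o=0\in\mathbb R^d$. One iteration reads a letter, with indicators $\mathbb 1_v$ for the moves $v$ and $\mathbb 1_{\mathsf H},\mathbb 1_{\mathsf E}$ for the two letters. It then performs the simultaneous updates
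$$
\begin{aligned}
o&\leftarrow o+\sum_v v\,\min\{\eta,\rho(c),\mathbb 1_v\},\\
c&\leftarrow c-\min\{s,\mathbb 1_{\mathsf E}\},\\
s&\leftarrow\max\big\{s-\tfrac12\min\{s,\mathbb 1_{\mathsf H}\},\ \mathbb 1_{\mathsf E}\big\}.
\end{aligned}
$$
This is a rational network that depends only on $d$. We have $c\ge\eta$ while the clock is at most $u$, and $c\le0$ afterwards. So, after $b$ iterations, $x_{\tilde J(u)}$ equals the initial position of the block plus $o/\eta$. This is affordable by Lemmas 3.2 and 3.4. ∎

### 7.2. Proof of Lemma 4.3

By Whitney's extension theorem (Stein, 1970, Chapter VI) and a smooth cutoff, $p$ extends to a function $f$ on $\mathbb R^d$ with $\beta$-Hölder norm $O(1)$ and support in $(-1,2)^d$. Put $D=\lceil n^\beta\rceil$ and
$$Y(k)=\lfloor Df(k/n)\rfloor,\qquad k\in[[-n-r,\,2n+r]]^d.$$

*The map $Y$ is affordable.* List its values row by row as $y_0,y_1,\dots$, and continue the list with zeros. The position $j$ of $Y(k)$ is an affine function of $k$, and $j=O(Pb)$.

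Let $\Delta$ be the forward difference. Within a row, $|\Delta^ry_j|\le D\cdot O(n^{-\beta})+2^r=O(1)$. Every row begins and ends with $r$ zeros, so any $r+1$ consecutive terms that do not lie in one row all vanish. Hence the integers $\Delta^ry_j$ belong to a fixed alphabet.

Write $j=j'b+i$ with $0\le i<b$, using Lemma 3.5(i). By Lemma 3.3, we can retrieve from $j'$ the values $v_l=\Delta^ly_{j'b}$ for $0\le l<r$, and the tape of $\Delta^ry_{j'b},\dots,\Delta^ry_{j'b+b-1}$. Initialize further registers by $B=1+\max_j|y_j|$, $c=Bi$, and $o=0$. One iteration reads a letter $v_r$ and performs the simultaneous updates
$$o\leftarrow o+\rho(v_0-|c|)-\rho(-v_0-|c|),\qquad c\leftarrow c-B,\qquad v_l\leftarrow v_l+v_{l+1}\quad(l<r).$$
After $t$ iterations, $v_0=y_{j'b+t}$ and $c=B(i-t)$. The next increment of $o$ is therefore $v_0$ if $t=i$, and zero otherwise. So $o=y_j$ after $b$ iterations, and Lemma 3.4 applies.

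*Interpolation.* Let $G=K/n$, and write $z=Gk+e$ with $e\in[[0,G-1]]^d$. Let $\lambda_0,\dots,\lambda_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$, and put
$$I(z)=\sum_{j\in[[0,r-1]]^d}Y(k+j)\prod_{i=1}^d\lambda_{j_i}(e_i/G).$$
This interpolation has bounded coefficients and reproduces polynomials of degree less than $r$. Comparison with the Taylor polynomial of $f$ at $k/n$ gives $|I(z)/D-p(z/K)|=O(n^{-\beta})$. Also, $p$ varies by $O(K^{-\min\{\beta,1\}})=O(n^{-\beta})$ on the cell with index $z$. Thus $|I(z)-Dp(x)|\le C_0$ on that cell, for an integer constant $C_0$.

Let $F=((r-1)!\,G^{r-1})^d$. Then $FI(z)$ is a polynomial with integer coefficients in $e$ and the values $Y(k+j)$, and it is affordable by Lemma 3.5. Take $H=DF$ and $a(z)=\rho(FI(z)-FC_0)$. Since $p\ge0$, we obtain $0\le p(x)-a(z)/H\le2C_0/D$. ∎

### 7.3. Proof of Theorem 4.4

By Lemma 4.1 and (4), it suffices to construct an affordable function of $O(1)$ independent seeds whose law is within $O(n^{-\gamma})$ of $\mu$. We may assume that $n$ is large, since otherwise a constant output will do.

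*Step 1: a sampler for arbitrary distributions.* List the $T=n^d$ cells of resolution $n$ in snake order $Q_0,\dots,Q_{T-1}$, so that their indices $x_j$ form a lattice walk. Given any distribution $\mu'$ on the cube, apply Theorem 4.2 with $\mathbb P(J=j)=\mu'(Q_j)$. Let $\tilde\mu'$ be the law of
$$x_{\tilde J}/n+\xi/K,$$
where $\xi$ is independent and uniform on $[[0,K/n-1]]^d$. This is an affordable function of $d+1$ seeds. Since $|x_J-x_{\tilde J}|\le|J-\tilde J|$, the first bound in (6) gives $W_q(\mu',\tilde\mu')=O(1/n)$. This settles the case $\beta=0$.

*Step 2: one trial.* Now let $\beta>0$, let $p$ be the density of $\mu$, and put $\alpha=\min\{\beta,1\}$. Take $a$ and $H$ from Lemma 4.3. Then
$$\lambda:=\frac1{HK^d}\sum_za(z)\in[1-Cn^{-\beta},1]\subset[1/2,1].$$
For $z\in[[0,K-1]]^d$, let $R(z)$ be the cell of resolution $m$ that contains $z/K$. For each such cell $R$, put $H_R=1+\max\{a(z):R(z)=R\}$. Since $p$ is $\alpha$-Hölder, $m\le n$, and $H\ge n^\beta$, we have
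$$0<H_{R(z)}-a(z)\le CHm^{-\alpha}.$$

A *trial* draws a uniform pair from the set $\{(z,y):y\in[[0,H_{R(z)}-1]]\}$ and accepts it if $y<a(z)$. To implement it, split the range of a seed with $\sum_RH_R$ values into consecutive segments of lengths $H_R$. There are $m^d=O(P)$ segments, so Lemma 3.3 yields the corner of $R$ and the offset $y$ within the segment. Another $d$ seeds place $z/K$ uniformly on the grid in $R$. The acceptance indicator is $\chi(a(z)-y-1)$.

An accepted $z$ has law $a(z)/(\lambda HK^d)$. The rejection probability is
$$\theta=\frac{\sum_z(H_{R(z)}-a(z))}{\sum_zH_{R(z)}}\le \frac{Cm^{-\alpha}}{\lambda}.$$

*Step 3: the accurately generated part.* Run $t=\lceil2\beta/\alpha\rceil$ independent trials. Since $n\le m^2$, we have $\theta^t=O(n^{-\beta})$. Independently, toss a coin with heads probability $\lambda$, using a seed with $HK^d$ values.

If the coin shows heads and some trial accepts, output $z/K$ for the first accepted $z$. This branch contributes the measure $\sigma$ with
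$$\sigma(\{z/K\})=(1-\theta^t)\,\frac{a(z)}{HK^d}.$$
Let $\pi$ be obtained from $\mu$ by moving the mass of each cell of resolution $K$ to its lower corner. By Lemma 4.3 and the boundedness of $p$,
$$0\le(\pi-\sigma)(\{z/K\})\le Cn^{-\beta}K^{-d}.$$
Thus $\pi=\sigma+\delta\mu'$ for some distribution $\mu'$, where $\delta=O(n^{-\beta})$ is the probability that this branch is not taken.

*Step 4: the leftover mass.* In the remaining event, output an independent sample of $\tilde\mu'$ from Step 1. After multiplication by $K$, the output is a polynomial in $O(1)$ indicators and integer candidates. It is therefore affordable by Lemma 3.5(ii). Its law is $\nu=\sigma+\delta\tilde\mu'$, and (2) gives
$$W_q(\mu,\nu)\le\frac{\sqrt d}{K}+\delta^{1/q}\,W_q(\mu',\tilde\mu')=O(n^{-1-\beta/q}).\qquad∎$$

### 7.4. Proof of Theorem 2.3

*Upper bounds.* Case (a) is Theorem 2.2. A network of width $N$ and depth $L$ has connectivity at most $2N^2L$. For (b), take $N$ constant and $L\asymp M$. For (c), take $N=\lfloor\sqrt{M/(2L)}\rfloor$, so that $\log N\asymp\log M$.

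For (d), put $P=V^2$ and $b=V$, and call a map affordable if it is realized with $O(V)$ hidden neurons. Then (4) and Lemma 3.2 hold. Lemma 3.3 holds because its proof, with $N=V$, now has only $O(1)$ groups. Lemma 3.4 holds by composing $b$ copies of $\psi$. The proof of Theorem 4.4 used nothing else, so it gives error $O(V^{-3\gamma/d})$ with $O(V)$ neurons.

*Lower bounds.* Let $\{\mu_\omega\}$ be the packing of Lemma 2.1, and put $\varepsilon=cn^{-\gamma}/7$. Suppose that every $\mu_\omega$ is generated within $\varepsilon$ by some $\Phi_\omega\in\mathcal N$. We show that $n^d$ is then bounded by a constant times
$$\text{(a) } N^2L(L\log N+\log n),\quad\text{(b) } M(M+\log n),\quad\text{(c) } ML\log(Mn),\quad\text{(d) } V^2(V+\log n).$$
For $n=\lceil(C_1S)^{1/d}\rceil$, each expression is $O(S\log C_1)$. This is a contradiction when $C_1$ is a large constant, so $E(\mathcal N)\ge\varepsilon\asymp S^{-\gamma/d}$.

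In case (a) we use the usual covering argument; see Ou and Bölcskei (2024). For inputs in $[0,1]$, the values in layer $\ell$ are bounded by $(N+1)^\ell$. If every weight changes by at most $\eta$ and stays in $[-1,1]$, then induction over the layers shows that every output coordinate changes by at most
$$\eta L(N+1)^L.\tag{7}$$
So rounding the weights to $O(L\log N+\log n)$ bits moves the generated law by at most $\varepsilon$. The rounded networks must be distinct for distinct $\omega$. Counting them gives the bound (a).

For (b)–(d) we reduce the problem to counting sign patterns on random inputs. Huang et al. (2026) use a reduction of this kind for recurrences. The counting follows Goldberg and Jerrum (1995) and Bartlett et al. (2019).

Let $\zeta$ be the source distribution, and let $G=\lceil\sqrt d/\varepsilon\rceil$. Define $\Gamma:\mathbb R^d\to[0,1]^d$ by
$$\Gamma(y)_i=G^{-1}\sum_{j=1}^G\mathbb 1[y_i\ge j/G].$$
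This map clips to the cube and rounds down. Hence $\nu_\omega=(\Gamma\circ\Phi_\omega)\#\zeta$ is within $2\varepsilon$ of $\mu_\omega$.

Draw independent $u_1,\dots,u_s\sim\zeta$, and let $\hat\nu_\omega$ be the empirical law of the points $\Gamma(\Phi_\omega(u_i))$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,TV(\hat\nu_\omega,\nu_\omega)\le\sqrt{(G+1)^d/s}.$$
By (2) and Markov's inequality, some $s=n^{O(1)}$ ensures that $W_q(\hat\nu_\omega,\nu_\omega)\le\varepsilon$ with probability at least $1/2$, for every $\omega$. So one choice of $u_1,\dots,u_s$ works for at least half of the $\omega$.

For these $\omega$, the law $\hat\nu_\omega$ is within $3\varepsilon$ of $\mu_\omega$, so the empirical laws are distinct. Consequently, the $t=sdG=n^{O(1)}$ tests "$\Phi(u_i)_l\ge j/G$" have at least $2^{cn^d-1}$ joint outcomes as $\Phi$ ranges over $\mathcal N$.

We now bound the number of outcomes for one architecture with $w$ free weights, $v$ hidden neurons, and depth $L'\le v+1$. By Goldberg and Jerrum (1995, Corollary 2.1), any $h$ polynomials of degree at most $D$ in $w$ variables have at most $(8eDh)^w$ sign vectors in $\{-,0,+\}^h$. We apply this in two ways.

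- Once the signs in the earlier layers are fixed at all test inputs, the next layer or the tests involve at most $tv$ polynomials in the weights, of degree at most $L'$. Multiplying over the layers gives $2^{O(wL'\log(tv))}$ outcomes.
- List the preactivations and test values for all $2^v$ activation patterns. This gives at most $t(v+1)2^v$ polynomials of degree at most $v+1$, and their signs determine the outcome. So there are $2^{O(w(v+\log t))}$ outcomes.

In (b) and (c), deleting the hidden neurons that have no nonzero outgoing weight leaves at most $M$ of them. If a whole layer disappears, the network is constant and one hidden neuron suffices. So there are $2^{O(M\log M)}$ architectures to consider, each with $w,v\le M$. In (d), there are at most $2^V$ fully connected architectures, each with $v\le V$ and $w=O(V^2)$. The first estimate gives the bound (c), and the second gives (b) and (d). ∎

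### 7.5. Proof of Theorem 5.1

The lower bounds follow from $W_q\ge W_1$, because the densities used for $q=1$ in Lemma 2.1 are at least $1-O(n^{-\beta})$.

For the upper bounds, it suffices to show that the measures $\pi$ and $\nu$ of Section 7.3 satisfy $W_q(\pi,\nu)=O(n^{-1-\beta})$ for $q>1$. Spread their atoms uniformly over the cells of resolution $K$. This moves each measure by at most $\sqrt d/K$, and it produces densities $f\ge c_0$ and $g=f-h+\tilde h$ with the following properties:

- The function $h$ comes from $\delta\mu'$. It satisfies $0\le h\le Cn^{-\beta}$ and has mass $\delta\,\mathbb P(J=j)$ on $Q_j$.
- The function $\tilde h\ge0$ is constant on $Q_j$ and has mass $\delta\,\mathbb P(\tilde J=j)$ there.

In particular, $g\ge c_0/2$ for large $n$.

Let $\varphi$ be smooth, and let $\varphi_j$ be its mean on $Q_j$. Then
$$\int\varphi\,(f-g)=\sum_j\int_{Q_j}(\varphi-\varphi_j)\,h+\delta\sum_j\varphi_j\big(\mathbb P(J=j)-\mathbb P(\tilde J=j)\big).$$
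By the Poincaré inequality on each cell, the first sum is $O(n^{-1-\beta})\|\nabla\varphi\|_{L_1([0,1]^d)}$. By summation by parts and (6), the second term is at most $\delta n^{-d}\sum_j|\varphi_{j+1}-\varphi_j|$ in absolute value. Consecutive cells share a face, so
$$|\varphi_{j+1}-\varphi_j|\le n^{d-1}\int_{Q_j\cup Q_{j+1}}|\nabla\varphi|.$$
The second term therefore obeys the same bound as the first.

By the Hahn–Banach theorem, there is a vector field $v$ on the cube with $\|v\|_\infty=O(n^{-1-\beta})$ and $\int\varphi\,(g-f)=\int\nabla\varphi\cdot v$ for all smooth $\varphi$. Thus $f_t=(1-t)f+tg$ solves the continuity equation with velocity $v_t=v/f_t$. Any weakly continuous solution of that equation satisfies
$$W_q(f_0,f_1)\le\int_0^1\|v_t\|_{L_q(f_t)}\,dt$$
(Ambrosio et al., 2008, Theorem 8.3.1). Hence $W_q(f,g)\le2\|v\|_\infty/c_0=O(n^{-1-\beta})$. ∎
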